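# A critical frequency for characteristic function tests of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests based on the characteristic function depend on a weight measure on the space of frequencies. We determine how much power the best weight can give when testing uniformity on $\mathcal S^{d-1}$ for large $d$. The answer changes abruptly at the frequency $d/\sqrt8$. Spherically symmetric weights that stay a fixed factor below it, and all spherical stable weights, have efficiency at most $0.569\ldots$ relative to Bingham's test against second-order alternatives, and this constant is sharp. Weights on a shell above it can reproduce Bingham's test, or any other finite Sobolev test, provided that the sample size is subexponential in $d$. For superexponential sample sizes, the bound $0.569\ldots$ returns. In each regime we obtain the limiting power envelope against general local alternatives.

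## 1. Introduction

Throughout, $\sigma$ denotes the uniform distribution on the unit sphere $\mathcal S^{d-1}$ of $\mathbb R^d$, $d\ge3$. We observe i.i.d. vectors $X_1,\dots,X_n$ with $\sigma$-density $f$ and test $H_0:f=1$. Ebner, Henze and Meintanis [10] draw an independent artificial sample $Y_1,\dots,Y_m$ from $\sigma$ and use the statistic
$$
T_{n,m}=\frac{mn}{m+n}\int|\varphi_n(t)-\psi_m(t)|^2\,\mu(\mathrm dt).
$$
Here, $\varphi_n$ and $\psi_m$ are the empirical characteristic functions (CFs) of the two samples, and $\mu$ is a finite measure on $\mathbb R^d$. It enters through $\mathrm C(x)=\int\cos(t^\top x)\,\mu(\mathrm dt)$. The *CF test* rejects if $T_{n,m}$ exceeds the $(1-\alpha)$-quantile of its null distribution. We also admit $m=\infty$, which means that $\psi_m$ is the exact CF of $\sigma$.

In the simulations of [10], the CF tests are competitive but not the best. Against one antipodal mixture of von Mises–Fisher laws, none of the weights tried has power above 40%, whereas Bingham's test [3] reaches 63%. The artificial sample is suggested there as a possible cause of such gaps. Since the framework of [10] leaves both $\mu$ and its support free, it is natural to ask: *can any weight close the gap, and if so, which frequencies must it use?*

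We answer this question as $n\to\infty$ and $d=d(n)\to\infty$. We assume that $m/(m+n)\to\tau\in(0,1)$, or that $m=\infty$ and $\tau=1$. Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, with dimension $d_k\sim d^k/k!$. Write $f=f_n=1+\sum_{k\ge1}g_k$ with $g_k\in\mathcal H_k$, and put $B=\sup f$. We consider local alternatives such that
$$
\delta^{(n)}:=\Big(\frac{n\|g_k\|^2_{L^2(\sigma)}}{\sqrt{2d_k}}\Big)_{k\ge1}\longrightarrow\delta\ \text{ in }\ell^2,\qquad \log B=o(\log\min(n,d)).\tag{1}
$$
Let $\beta_n(c)$ be the supremum of the power of the CF test over all spherically symmetric $\mu$ concentrated on $\{\|t\|\le cd\}$. Let $\mathcal C$ be the cone of all $v\in\ell^2$ of the form
$$
v_k=\frac1{\sqrt{k!}}\int_{[0,\infty)}a^{k-1}\,\pi(\mathrm da),\quad k\ge1,
$$
with a nonnegative measure $\pi$. Put
$$
\Lambda(\delta)=\sup\{\langle v,\delta\rangle:v\in\mathcal C,\ \|v\|\le1\},\qquad \Psi(x)=\Phi\big(x-\Phi^{-1}(1-\alpha)\big),
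$$
where $\Phi$ is the standard normal distribution function. Our main result is that, for $c>0$,
$$
\lim_{n\to\infty}\beta_n(c)=
\begin{cases}
\Psi(\tau\Lambda(\delta)),&\text{if } c<1/\sqrt8,\\
\Psi(\tau\|\delta\|),&\text{if } c>1/\sqrt8\text{ and }(\log n)/d\to0,\\
\Psi(\tau\Lambda(\delta)),&\text{if }(\log n)/d\to\infty.
\end{cases}\tag{2}
$$
The value $\Psi(\|\delta\|)$ is the best limiting power of the Sobolev tests of Giné [13]. If $\delta$ is concentrated on degree 2, it is the power of Bingham's test, and $\Lambda(\delta)=0.569\ldots\,\|\delta\|$. Thus the artificial sample costs the factor $\tau$, but there is a second loss that persists for $m=\infty$.

In high dimensions, the powers of the Rayleigh and Bingham tests were obtained in [5, 6]. General Sobolev statistics were treated in [9] under uniformity and von Mises–Fisher alternatives, and [14] measures non-uniformity through the law of an inner product on the scale $1/n$. Closest to our question is the work of Yan and Zhang [21], who compare kernels for high-dimensional two-sample tests. Their kernels have a fixed shape and a bandwidth of the order of the typical distance. In fixed dimension, tuning of the Gaussian kernel is studied in [15] and, on the sphere, in [12]. We know of no earlier power envelope over all weights, nor of an earlier appearance of the threshold in (2).

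Section 2 bounds the power of statistics with arbitrary kernels. The three lines of (2) are proved in Sections 3, 4 and 5, and Section 5 also covers weights without symmetry. Section 6 gives explicit constants and tuning parameters, and Section 7 lists what remains open. Standard facts on spherical harmonics and Bessel functions are taken from [7] and [19].

## 2. Asymptotics

We write $\lesssim$ for an inequality up to a constant that depends neither on $n$ nor on $d$, and $N$ for a standard normal variable. Put $D=d/2$ and
$$
\Omega_a(u)=\Gamma(a)(2/u)^{a-1}J_{a-1}(u)=\sum_{j\ge0}\frac{(-u^2/4)^j}{j!\,(a)_j},\qquad\Omega=\Omega_D,
$$
so that $\Omega(\|t\|)$ is the CF of $\sigma$. Let $W_1,\dots,W_{n+m}$ be the pooled sample, and let $Z_{ij}=\sqrt d\,W_i^\top W_j$. Put $w_i=\{m/(n(m+n))\}^{1/2}$ for $i\le n$ and $w_i=-\{n/(m(m+n))\}^{1/2}$ for $i>n$. If $m=\infty$, only the $X_i$ are used, with $w_i=n^{-1/2}$. In both cases $\sum w_i^2=1$ and $|w_i|\asymp n^{-1/2}$.

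For a measurable function $K$ on $[-\sqrt d,\sqrt d]$, let
$$
U(K)=\sqrt2\sum_{i<j}w_iw_jK(Z_{ij}).
$$
If $\mu$ is spherically symmetric, then $T_{n,m}-\sqrt2\,U(K_\mu)$ is nonrandom, where
$$
K_\mu(z)=\int\Omega\Big(\|t\|\sqrt{2-2z/\sqrt d}\Big)\,\mu(\mathrm dt).\tag{3}
$$

The null law $\nu$ of $Z_{12}$ converges to $\mathrm N(0,1)$ and satisfies $\int e^{az}\,\mathrm d\nu\le e^{a^2/2}$. Its orthonormal polynomials $h_k$ therefore converge coefficientwise to the normalized Hermite polynomials $H_k$. For $F\in L^2(\nu)$, put $\widehat F=(\int Fh_k\,\mathrm d\nu)_{k\ge1}$. By the Funk–Hecke formula, the operator $A_F$ on $L^2(\sigma)$ with kernel $F(\sqrt d\,x^\top y)$ acts on $\mathcal H_k$ as multiplication by $\widehat F_k/\sqrt{d_k}$. Hence, under (1), $Z_{12}$ has the $\nu$-density
$$
q=1+\frac{\sqrt2}{n}\sum_{k\ge1}\delta_k^{(n)}h_k.\tag{4}
$$
Moreover, the conditional law of $Z_{ij}$ given $W_i$ is at most $B\nu$. Notice that (1) includes $H_0$, with $\delta=0$.

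**Theorem 2.1.** *Let $F=F_n$ satisfy $\int F\,\mathrm d\nu=0$, $\int F^2\,\mathrm d\nu\to\theta^2\in[0,\infty)$ and $\int F^4\,\mathrm d\nu\lesssim n^{7/4}$. Under (1),*
$$
U(F)-\tau\langle\widehat F,\delta\rangle\xrightarrow{\ \mathcal D\ }\mathrm N(0,\theta^2).
$$

**Proof.** By (4), $\mathbb EU(F)=\tau\langle\widehat F,\delta\rangle+o(1)$. Put $u=A_Ff$. Then $\mathbb E(F(Z_{ij})\mid W_i)$ equals $u(W_i)$ if $j\le n$, and it vanishes otherwise. We have
$$
\|u\|^2_{L^2(\sigma)}=\sum_k\widehat F_k^2\,\|g_k\|^2/d_k\lesssim\frac1{n\sqrt d}.\tag{5}
$$
Thus the linear part in the Hoeffding decomposition of $U(F)$ has variance $\lesssim nB\|u\|^2\to0$.

The degenerate part is $V=\sum_{i<j}V_{ij}$, where $V_{ij}=\sqrt2\,w_iw_jF_{ij}(W_i,W_j)$ and $F_{ij}$ is the doubly centred kernel. By (4), $|\int F^2(q-1)\,\mathrm d\nu|\lesssim n^{-1/8}$. Together with (5), this gives $\mathbb EF_{ij}^2\to\theta^2$ uniformly in $i,j$. Hence $\operatorname{Var}V\to\theta^2$, which settles the case $\theta=0$.

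If $\theta>0$, Proposition 3.2 of de Jong [8] states that $V$ is asymptotically normal provided that the sums
$$
\sum\mathbb EV_{ij}^4,\qquad\sum\mathbb EV_{ij}^2V_{ik}^2,\qquad\sum\mathbb EV_{ij}V_{jk}V_{kl}V_{li}
$$
over distinct indices tend to zero. The first is $\lesssim Bn^{-1/4}$. The second is $\lesssim B^2/n$, because $\mathbb E(F_{ij}^2\mid W_i)\lesssim B$. For the third, regard $F_{ij}$ as an operator between the $L^2$-spaces of the laws of $W_j$ and $W_i$. Its Hilbert–Schmidt norm is $\lesssim B$, and its operator norm is at most $B\|A_F\|\lesssim B/\sqrt d$. The expectation $\mathbb EF_{ij}F_{jk}F_{kl}F_{li}$ is the trace of a product of four such operators, so the third sum is $\lesssim B^4/d$ in modulus. All three bounds tend to zero by (1). ∎

A supremum over weights includes kernels for which no central limit theorem holds. The next result therefore has no moment condition.

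**Theorem 2.2.** *Let $K=K_n$ be measurable, and suppose that the test $\{U(K)>c_n\}$ has size at most $\alpha$. Under (1), the upper limit of its power is*

*(a) at most $\Psi(\tau\|\delta\|)$;*

*(b) at most $\Psi(\tau\Lambda(\delta))$ if, for each $L>0$ and all large $n$, all derivatives $K^{(j)}$, $j\ge1$, exist and are nonnegative on $[-L,L]$.*

**Proof.** We start from a subsequence along which the power converges, and we pass to further subsequences freely.

*Step 1: truncation.* Let $p=n^{-7/4}$. Choose $k_-\le k_+$ such that
$$
\nu(K<k_-)\le p\le\nu(K\le k_-),\qquad\nu(K>k_+)\le p\le\nu(K\ge k_+).
$$
Put $E=\{K<k_-\}\cup\{K>k_+\}$ and $K^*=\max(k_-,\min(K,k_+))$. An increasing affine change of $K$ can be absorbed in $c_n$. If $k_-=k_+$, we may thus assume $K^*=0$. Otherwise we may assume that $K^*$ has mean 0 and variance 1 under $\nu$, which forces $|K^*|\le p^{-1/2}$.

Let $F=K\mathbf 1_{E^c}-\int_{E^c}K\,\mathrm d\nu$. The last integral equals $-\int_EK^*\,\mathrm d\nu=O(\sqrt p)$. Hence $|F|\le1$ on $E$, $\int F^2\,\mathrm d\nu\le1$ and $\int F^4\,\mathrm d\nu\lesssim1/p$. We may assume that $\int F^2\,\mathrm d\nu\to\theta^2$ and $\tau\langle\widehat F,\delta\rangle\to\Delta$. Up to a constant, again absorbed in $c_n$, we have $U(K)=G+H(\Xi)$, where
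$$
G=U(F),\qquad\Xi=\{(i,j,Z_{ij}):i<j,\ Z_{ij}\in E\},\qquad H(\Xi)=\sqrt2\sum_{(i,j,z)\in\Xi}w_iw_jK(z).
$$

*Step 2: the exceptional pairs are asymptotically Poisson and independent of $G$.* Let $\lambda$ be the intensity measure of $\Xi$, and let $\Pi_\lambda$ be a Poisson process with this intensity. By Section 2 of Barbour and Brown [1], for each measurable set $\mathcal A$ of finite configurations $\zeta$ there is a function $S$ with $|S|\le1$ and
$$
\mathbf 1_{\mathcal A}(\zeta)-\mathbb P(\Pi_\lambda\in\mathcal A)=\int S(x,\zeta)\,\lambda(\mathrm dx)-\sum_{x\in\zeta}S(x,\zeta\setminus\{x\}).
$$
Put $\zeta=\Xi$, multiply by $\chi(G)$ for a bounded Lipschitz function $\chi$, and take expectations.

Let $G^{ij}$ and $\Xi^{ij}$ arise from $G$ and $\Xi$ by deleting all pairs that meet $\{i,j\}$. The pair $(G^{ij},\Xi^{ij})$ is independent of $(W_i,W_j)$. If we substitute it in the terms with $x=(i,j,z)$, the two expectations on the right-hand side therefore cancel. The error of this substitution is
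$$
\lesssim\sum_{i<j}\Big\{\mathbb P(Z_{ij}\in E)\,(\mathbb ER_{ij}+Bp)+\mathbb E\big[\mathbf 1\{Z_{ij}\in E\}R_{ij}\big]\Big\}.
$$
Here, $R_{ij}$ is $|G-G^{ij}|$ plus the indicator that $\Xi$ contains a pair other than $(i,j)$ that meets $\{i,j\}$. Computing conditional means and variances, we find
$$
\mathbb E(R_{ij}\mid W_i,W_j)\lesssim n^{-1}|F(Z_{ij})|+|u(W_i)|+|u(W_j)|+(B/n)^{1/2}+nBp.
$$
Now use (5), the bound $|F|\le1$ on $E$, and the fact that $\{Z_{ij}\in E\}$ has probability at most $2Bp$ given either $W_i$ or $W_j$. The error is then $\lesssim n^2\cdot Bp\cdot Bn^{-1/2}=B^2n^{-1/4}$. Hence, uniformly in $\mathcal A$,
$$
\mathbb E[\chi(G)\mathbf 1_{\mathcal A}(\Xi)]=\mathbb E\chi(G)\,\mathbb P(\Pi_\lambda\in\mathcal A)+o(1).\tag{6}
$$

Let $\lambda_0$ be the intensity under $H_0$. By (4),
$$
\int\big(\sqrt{\mathrm d\lambda}-\sqrt{\mathrm d\lambda_0}\big)^2\le n^2\int_E(q-1)^2\,\mathrm d\nu=2\int_E\Big(\sum_k\delta_k^{(n)}h_k\Big)^2\mathrm d\nu.
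$$
This tends to zero, since $\delta^{(n)}$ converges in $\ell^2$, each $h_k$ is bounded in $L^4(\nu)$, and $\nu(E)\to0$. The Hellinger affinity of the two Poisson laws is $\exp\{-\frac12\int(\sqrt{\mathrm d\lambda}-\sqrt{\mathrm d\lambda_0})^2\}$. Thus (6) holds with the same process $\Pi=\Pi_{\lambda_0}$ under $H_0$ and under the alternative.

*Step 3: the case $\theta=0$.* If $k_-=k_+$, the test depends on $\Xi$ only, so its power is at most $\alpha+o(1)$. Otherwise $\int_EK^{*2}\,\mathrm d\nu\to1$, and one of the two tails, say $E_+=\{K>k_+\}$, satisfies $k_+^2\nu(E_+)\ge1/3$. It follows that $\nu(E_+)\ge p/3$ and $k_+\ge(3p)^{-1/2}$.

The points of $\Pi$ with $i,j\le n$ and $z\in E_+$ are the first $M$ terms of an i.i.d. sequence, where $M$ is Poisson with mean $\asymp n^{1/4}$. Each of them adds $\gtrsim n^{-1/8}$ to $H(\Pi)$. Given this sequence and the other points, $O(1+\varepsilon n^{1/8})$ values of $M$ lead to $|H(\Pi)-c_n|\le\varepsilon$, and each value has probability $\lesssim n^{-1/8}$. So this event has probability $\lesssim\varepsilon+n^{-1/8}$. By Theorem 2.1, $G\to0$ in probability. The size and the power therefore both equal $\mathbb P(H(\Pi)>c_n)+o(1)$, and (a) and (b) hold.

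*Step 4: the case $\theta>0$.* Partition the range of $c_n-H$ into finitely many intervals of small probability under the normal limit of $G$. Then (6) and Theorem 2.1 show that the size and the power are, up to $o(1)$,
$$
\mathbb P(\theta N+H(\Pi)>c_n)\qquad\text{and}\qquad\mathbb P(\theta N+\Delta+H(\Pi)>c_n),
$$
with $N$ independent of $\Pi$. These are the size and the power of a randomized test of $\mathrm N(0,\theta^2)$ against $\mathrm N(\Delta,\theta^2)$. By the Neyman–Pearson lemma, the limiting power is at most $\Psi(|\Delta|/\theta)$. Since $|\Delta|\le\tau\theta\|\delta\|$, assertion (a) follows.

For (b), fix $L$. For large $n$, $K$ is nondecreasing on $[-L-1,L+1]$, and the two outer unit intervals have $\nu$-mass greater than $p$. Hence $E\cap[-L,L]=\emptyset$, so $F$ inherits the assumption on the derivatives. Monotonicity and $\int F^2\,\mathrm d\nu\le1$ bound $F$ on compact sets, and Taylor's formula gives
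$$
0\le F^{(j)}(z)\le j!\,\{F(z+1)-F(z)\},\quad j\ge1.
$$
Along a subsequence, $F$ thus converges locally uniformly, with all derivatives, to some $F_\infty$.

By Bernstein's theorem ([20], Chapter IV), a nonnegative function on $\mathbb R$ whose derivatives are all nonnegative is a mixture of the functions $e^{az}$, $a\ge0$. Hence $F_\infty(z)-F_\infty(0)=\int a^{-1}(e^{az}-1)\,\pi(\mathrm da)$, where the integrand has the sign of $z$. Uniform integrability and Fubini's theorem yield
$$
\widehat F_k\to v_k:=\mathbb E[F_\infty(N)H_k(N)]=\frac1{\sqrt{k!}}\int a^{k-1}e^{a^2/2}\,\pi(\mathrm da).
$$
By Fatou's lemma, $\|v\|\le\theta$. Thus $v\in\mathcal C$ and $0\le\Delta=\tau\langle v,\delta\rangle\le\tau\theta\Lambda(\delta)$. ∎

**Remark 2.3.** Theorem 2.1 is a variant of the normal limits in [6, 9]. Poisson approximation for extreme inner products is used in [4] and, under alternatives, in [17]. Here it shows that the extreme values of a kernel act only as a randomization.

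## 3. Power below the critical frequency

The following result gives the first line of (2). It requires no relation between $n$ and $d$.

**Theorem 3.1.** *(a) Let $c<1/\sqrt8$. Suppose that $\mu=\mu_n$ is the sum of a spherically symmetric measure on $\{\|t\|\le cd\}$ and a mixture of the laws $\mathrm N_d(0,2\gamma\mathrm I_d)$, $\gamma>0$. Under (1), the upper limit of the power of the CF test is at most $\Psi(\tau\Lambda(\delta))$.*

*(b) For each $c>0$, we have $\liminf\beta_n(c)\ge\Psi(\tau\Lambda(\delta))$.*

**Proof.** (a) With $r=\|t\|$, the $j$th derivative of the integrand in (3) is
$$
\frac1{(D)_j}\Big(\frac{r^2}{2\sqrt d}\Big)^j\,\Omega_{D+j}\Big(r\sqrt{2-2z/\sqrt d}\Big).
$$
If $r\le cd$ and $|z|\le L$, the argument is at most $\sqrt2\,cd\,(1+o(1))<D$. Since $J_a>0$ on $(0,a]$, the derivative is nonnegative for every $j\ge1$. The law $\mathrm N_d(0,2\gamma\mathrm I_d)$ has the kernel $\exp(-2\gamma+2\gamma z/\sqrt d)$, whose derivatives are positive. Hence Theorem 2.2(b) applies.

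(b) Put $\mathbf e(a)=(a^k/\sqrt{k!})_{k\ge1}$. The map $a\mapsto\mathbf e(a)/a$ extends to a continuous map from $[0,\infty)$ to $\ell^2$. Truncating and discretizing $\pi$, we see that the finite sums $v=\sum_lb_l\mathbf e(a_l)$ with $a_l,b_l>0$ are dense in $\mathcal C$.

Fix such a $v$ with $\|v\|=1$. It is the sequence of Hermite coefficients of $\sum_lb_l\exp(a_lz-a_l^2/2)$, which is the kernel of the measure
$$
\sum_lb_l\exp\big(a_l\sqrt d-a_l^2/2\big)\,\mathrm N_d\big(0,a_l\sqrt d\,\mathrm I_d\big).
$$
By Chernoff's bound, the mass of this measure outside $\{\|t\|\le cd\}$ is at most $\exp(O(d)-c'd^{3/2})$ for some $c'>0$. Restriction to the ball thus changes the kernel by $o(1)$, uniformly. Theorem 2.1 applies to the centred kernel with $\theta=1$, and the power tends to $\Psi(\tau\langle v,\delta\rangle)$. ∎

**Remark 3.2.** Part (a) covers the stable weights of [10], for which $\mathrm C(x)=\exp(-\gamma\|x\|^\xi)$, with arbitrary sequences $\gamma>0$ and $\xi\in(0,2]$. Theorem 2.2(b) also applies to the energy kernels $-\|x\|^\xi$, $0<\xi<2$. The argument is a local version of Schoenberg's theorem [18] that radial functions which are positive definite in every dimension are mixtures of Gaussians.

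## 4. Power above the critical frequency

Typical pairs of observations have distance close to $\sqrt2$, and $\Omega(\sqrt2\|t\|)$ starts to oscillate near $\|t\|=d/\sqrt8$. Beyond this point, the positivity of $\mu$ ceases to be a restriction.

**Theorem 4.1.** *Let $1/\sqrt8\le c_1<c_2$. There are $\eta,b>0$ such that the following holds for each $J$ and all large $d$. For every real polynomial $P(\rho)=\sum_{j\le J}p_j\rho^j$, there is a finite nonnegative spherically symmetric measure $\mu$ on $\{c_1d\le\|t\|\le c_2d\}$ with*
$$
|\mathrm C(x-y)-P(x^\top y)|\le e^{-bd}\sum_j|p_j|\qquad\text{for }x,y\in\mathcal S^{d-1},\ |x^\top y|\le\eta.
$$

**Proof.** It suffices to treat $P(\rho)=\pm\rho^j$. Write $\|t\|=rd/\sqrt8$ and $\rho=x^\top y$. If $r$ has Lebesgue density $w$ under $\mu$, then $\mathrm C(x-y)$ equals
$$
\mathcal Tw(\rho):=\int_0^\infty\Omega\big(Dr\sqrt{1-\rho}\big)\,w(r)\,\mathrm dr.
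$$
Fix an interval $I=[r_0-l_0,r_0+l_0]\subset(\sqrt8c_1,\sqrt8c_2)$, so that $r_0>1$. Since $|J_{D-1}|\le1$, for $|\rho|\le\eta\le1/2$ we have
$$
\big|\Omega\big(Dr\sqrt{1-\rho}\big)\big|\le M(r)e^{D\eta},\qquad M(r):=\Gamma(D)\Big(\frac2{Dr}\Big)^{D-1}.\tag{7}
$$
We construct a large positive density whose transform is negligible, and then a smaller signed density whose transform is close to $\rho^j$.

*Step 1: the positive density.* For $0<s\le\min(1/4,l_0/2)$, let $\phi$ be the normal density with mean $r_1=r_0+s/r_0$ and variance $s/D$. Poisson's integral reads $\Omega(u)=C_D\int_{-1}^1e^{\mathrm iu\zeta}(1-\zeta^2)^{D-3/2}\,\mathrm d\zeta$, with $C_D=O(\sqrt D)$. It gives
$$
\int_{\mathbb R}\Omega\big(Dr\sqrt{1-\rho}\big)\phi(r)\,\mathrm dr=C_D\int_{-1}^1e^{\mathrm iDr_1\sqrt{1-\rho}\,\zeta-Ds(1-\rho)\zeta^2/2}(1-\zeta^2)^{D-3/2}\,\mathrm d\zeta.\tag{8}
$$
Move the path to the upper unit semicircle. With $y=\operatorname{Im}\zeta$, we have $|1-\zeta^2|=2y$ and $\operatorname{Re}\zeta^2=1-2y^2$ there. The integrand has modulus $\lesssim\exp\{(D-\frac32)\chi(y)+O(D|\rho|)\}$, where
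$$
\chi(y)=\log(2y)-r_1y+sy^2-s/2.
$$
Now $\chi(1/r_0)=\log(2/(er_0))-s/2$, $\chi'(1/r_0)=s/r_0$, and $\chi''\le-1/2$ on $(0,1]$. Consequently,
$$
\max\chi\le\log\frac2{er_0}-\frac s2+s^2.
$$
On the other hand, Stirling's formula gives
$$
\frac1D\log\{M(r_0)\phi(r_0)\}\to\log\frac2{er_0}-\frac s{2r_0^2}.
$$
Since $r_0>1$, the difference $4b_0:=s(1-r_0^{-2})/2-s^2$ of these two exponents is positive for small $s$.

Restricting $\phi$ to $I$ changes (8) by at most $2\exp(-Dl_0^2/(8s))$, because $|\Omega|\le1$. Fix $s$ so small that $b_0>0$ and that this change is eventually below $M(r_0)\phi(r_0)e^{-4b_0D}$. Put $w_+=\phi\mathbf 1_I/(M(r_0)\phi(r_0))$. There are then $\eta_0>0$ and a compact interval $I'\subset I$ centred at $r_0$, both independent of $d$, such that for large $d$
$$
|\mathcal Tw_+(\rho)|\le e^{-3b_0D}\quad(|\rho|\le\eta_0),\qquad Mw_+\ge e^{-b_0D}\quad\text{on }I'.\tag{9}
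$$
The second inequality holds because $D^{-1}\log(Mw_+)$ vanishes at $r_0$ and is Lipschitz on $I$, uniformly in $d$.

*Step 2: complex Gaussians.* For $\operatorname{Re}\omega>0$, let
$$
w_\omega(r)=\frac2{\Gamma(D)}\Big(\frac D{2\omega}\Big)^Dr^{2D-1}\exp\Big(-\frac{Dr^2}{2\omega}+\frac{D\omega}2\Big).
$$
Termwise integration of the series for $\Omega$ gives $\mathcal Tw_\omega(\rho)=e^{D\omega\rho/2}$. Furthermore, $M|w_\omega|=De^{D\psi_\omega}$, where
$$
\psi_\omega(r)=\log\frac r{|\omega|}+\frac{\operatorname{Re}\omega}2\Big(1-\frac{r^2}{|\omega|^2}\Big).
$$
Take $\omega_0=1+\mathrm i\sqrt{r_0^2-1}$. Then $|\omega_0|=r_0$, and $\psi_{\omega_0}$ has its unique maximum $0$ at $r_0$.

Choose $b_1\in(0,b_0/3]$ with $\psi_{\omega_0}<-3b_1$ at the endpoints of $I'$. By continuity in $\omega$ and concavity in $r$, there is $\varepsilon_0\in(0,1/2)$ such that $|\omega-\omega_0|\le\varepsilon_0$ implies $\psi_\omega\le b_0/3$ on $I'$ and $\psi_\omega\le-3b_1$ off $I'$. The integrals $\int e^{\psi_\omega}\,\mathrm dr$ are bounded for these $\omega$. Hence
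$$
M|w_\omega|\le De^{b_0D/3}\quad\text{on }I',\qquad\int_{r\notin I'}M|w_\omega|\,\mathrm dr\lesssim De^{-3b_1D}.\tag{10}
$$

*Step 3: the signed density.* Choose $\varepsilon\in(0,1)$ with $(r_0/\varepsilon_0)^\varepsilon\le e^{b_1}$. Put $L=\lceil\varepsilon D\rceil$ and
$$
Q(\rho)=\rho^je^{D\omega_0\rho/2}\sum_{l<L}\frac{(-D\omega_0\rho/2)^l}{l!}.
$$
Let $\eta=\min\{1/2,\eta_0,b_1,2\varepsilon/(e^3r_0)\}$. For $|\rho|\le\eta$, the remainder of the exponential series satisfies
$$
|Q(\rho)-\rho^j|\le e^{Dr_0\eta}\Big(\frac{eDr_0\eta}{2L}\Big)^L\le e^{-\varepsilon D}.
$$
Cauchy's formula gives
$$
\rho^le^{D\omega_0\rho/2}=\Big(\frac2D\Big)^l\frac{l!}{2\pi\mathrm i}\oint_{|\omega-\omega_0|=\varepsilon_0}\frac{e^{D\omega\rho/2}}{(\omega-\omega_0)^{l+1}}\,\mathrm d\omega.
$$
Thus $Q(\rho)=\int e^{D\omega\rho/2}\,\vartheta(\mathrm d\omega)$, where $\vartheta$ is a complex measure on this circle with total variation at most
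$$
\sum_{l<L}\Big(\frac{r_0}{\varepsilon_0}\Big)^l\Big(\frac{2(l+j)}{D\varepsilon_0}\Big)^j\lesssim De^{b_1D}.
$$
Put $w_*=\mathbf 1_{I'}\operatorname{Re}\int w_\omega\,\vartheta(\mathrm d\omega)$. By (7) and (10), for large $d$ and $|\rho|\le\eta$,
$$
M|w_*|\le e^{b_0D},\qquad|\mathcal Tw_*(\rho)-\rho^j|\lesssim e^{-\varepsilon D}+D^2e^{-b_1D}.
$$

By (9), the function $w=\pm w_*+e^{2b_0D}w_+$ is nonnegative and supported in $I$, and
$$
|\mathcal Tw(\rho)\mp\rho^j|\lesssim e^{-\varepsilon D}+D^2e^{-b_1D}+e^{-b_0D}.
$$
Since $\eta,\varepsilon,b_0$ and $b_1$ do not depend on $j$, the assertion follows. ∎

The second line of (2) is now a consequence.

**Corollary 4.2.** *Let $c>1/\sqrt8$ and $\log n=o(d)$. For each $F=\sum_{k=1}^Jv_kh_k$ with fixed $J$ and $v$, there are spherically symmetric weights $\mu$ on $\{\|t\|\le cd\}$ such that $U(K_\mu)-U(F)\to0$ in probability, under $H_0$ and under (1). Moreover, $\beta_n(c)\to\Psi(\tau\|\delta\|)$.*

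**Proof.** Apply Theorem 4.1 to $P(\rho)=F(\sqrt d\rho)$, whose coefficients are $O(d^{J/2})$. The probability that $|W_i^\top W_j|>\eta$ for some $i\ne j$ is $\lesssim n^2Be^{-d\eta^2/2}\to0$. Outside this event, $|U(K_\mu)-U(F)|\lesssim nd^{J/2}e^{-bd}\to0$.

If $\|v\|=1$, the power tends to $\Psi(\tau\langle v,\delta\rangle)$ by Theorem 2.1. Taking the supremum over $J$ and $v$ gives $\liminf\beta_n(c)\ge\Psi(\tau\|\delta\|)$. Theorem 2.2(a) gives the upper bound. ∎

**Remark 4.3.** These weights have a positive density on an open shell. As CFs of laws on the sphere are analytic, each such weight still separates all distributions. On the observed Gram matrix, $w_+$ essentially adds a multiple of the identity, an effect known for high-dimensional kernel matrices from [11]. Step 3 imitates one band of frequencies by another on a short interval, in the spirit of superoscillations [2].

## 5. Power for very large samples

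For an arbitrary finite measure $\mu$, let $A$ be the nonnegative trace class operator on $\bigoplus_{k\ge1}\mathcal H_k$ defined by
$$
\langle g,Ag\rangle=\int\Big|\int e^{\mathrm it^\top x}g(x)\,\sigma(\mathrm dx)\Big|^2\mu(\mathrm dt).
$$
Let $P_k$ be the projection onto $\mathcal H_k$, and put $\ell_k(r)=\Gamma(D)(2/r)^{D-1}J_{D-1+k}(r)$. By the plane wave expansion, the projection of $e^{\mathrm it^\top x}$ onto $\mathcal H_k$ has squared norm $d_k\ell_k(\|t\|)^2$. Hence (cf. [16])
$$
a_k:=\frac{\operatorname{tr}(AP_k)}{\sqrt{d_k}}=\sqrt{d_k}\int\ell_k(\|t\|)^2\,\mu(\mathrm dt),\quad k\ge1.\tag{11}
$$
If $\mu$ is spherically symmetric, then $a=\widehat K_\mu$.

**Lemma 5.1.** *If $\|a\|\le1$ and $a\to v$ coordinatewise as $d\to\infty$, then $v\in\mathcal C$.*

**Proof.** We use the recurrence $\ell_k=(d+2k)r^{-1}\ell_{k+1}-\ell_{k+2}$. For $r>d^{7/8}$, it gives $\ell_k^2\lesssim d^{1/4}\ell_{k+1}^2+\ell_{k+2}^2$. These frequencies thus contribute $\lesssim d^{-1/4}a_{k+1}+d^{-1}a_{k+2}=o(1)$ to (11).

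For $0<r\le p$, the ratio $R=J_{p+1}/J_p$ lies in $(0,1)$. Indeed, $R(0)=0$ and $R'=1+R^2-(2p+1)R/r$, which is negative at $R=1$. The recurrence therefore yields $\ell_{k+1}/\ell_k=(r/d)(1+o(1))$, uniformly for $0<r\le d^{7/8}$. It follows that
$$
\sqrt{k!}\,v_k=\lim_{d\to\infty}\int_{\|t\|\le d^{7/8}}\Big(\frac{\|t\|^2}{d^{3/2}}\Big)^{k-1}\sqrt d\,\ell_1(\|t\|)^2\,\mu(\mathrm dt).
$$
The integrals are the moments of a sequence of measures on $[0,\infty)$. Since all moments converge, this sequence has a weak limit point $\pi$ with the limiting moments. ∎

**Theorem 5.2.** *If $(\log n)/d\to\infty$, then $\beta_n(c)\to\Psi(\tau\Lambda(\delta))$ for each $c>0$.*

**Proof.** By Theorem 3.1(b), only the upper bound is needed. If $K_\mu$ is constant, the test never rejects. Otherwise, scale $\mu$ so that $F=K_\mu-\int K_\mu\,\mathrm d\nu$ has variance $\|a\|^2=1$.

The spherical gradient of $e^{\mathrm it^\top x}$ has norm at most $r=\|t\|$, whence $\sum_kk(k+d-2)d_k\ell_k(r)^2\le r^2$. With independent $Z,Z'$ of law $\nu$, we also have
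$$
\sum_{k\ge1}d_k\ell_k(r)^2=1-\Omega(r)^2=\mathbb E\big[1-\cos\big(r(Z-Z')/\sqrt d\big)\big]\gtrsim\min(r^2/d,1),
$$
because the density of $Z-Z'$ is bounded below on $[-1,1]$.

For $r\le cd$, the terms with $k>Ld$ contribute at most $L^{-2}\min(r^2/d,c^2)$ to this sum. This is at most half of it if $L$ is a large constant. Since $|h_k|\le\sqrt{d_k}$, we obtain
$$
\sup|F|\le\sum_k\sqrt{d_k}\,a_k\le2\sum_{k\le Ld}\sqrt{d_k}\,a_k\le2\Big(\sum_{k\le Ld}d_k\Big)^{1/2}=e^{O(d)}=n^{o(1)}.
$$
By Theorem 2.1, the power is $\Psi(\tau\langle a,\delta\rangle)+o(1)$. Now apply Lemma 5.1 along subsequences. ∎

In [10], $d$ and $\mu$ are fixed as $n\to\infty$. For that order of limits, the bound holds for *every* weight. For each $d$, let $g=\sum_{k\ge1}g_k$ be a bounded function, and suppose that $\delta^{(d)}=(\|g_k\|^2/\sqrt{2d_k})_k\to\delta$ in $\ell^2$. For an orthogonal matrix $O$, put $g_O(x)=g(Ox)$. Let $\beta(d,\mu,O)$ be the limit, as $n\to\infty$, of the power against $1+g_O/\sqrt n$.

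**Theorem 5.3.** *With the supremum taken over all finite measures on $\mathbb R^d$,*
$$
\lim_{d\to\infty}\ \sup_\mu\ \inf_O\ \beta(d,\mu,O)=\Psi(\tau\Lambda(\delta)).
$$

**Proof.** Symmetrizing $\mu$ under $t\mapsto-t$ does not change $T_{n,m}$. Discarding the trivial case $A=0$, we may assume that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $A$ satisfy $\sum\lambda_j^2=1$. Let $u_j$ be the eigenfunctions. Theorem 2.1 of [10] and Le Cam's third lemma show that $T_{n,m}$ converges in law to $\sum_j\lambda_j(N_j+\sqrt\tau\langle g_O,u_j\rangle)^2$, with independent standard normal $N_j$. After subtracting $\operatorname{tr}A$ and dividing by $\sqrt2$, this limit is
$$
Q+R_O+\frac\tau{\sqrt2}\langle g_O,Ag_O\rangle,\qquad Q=\frac1{\sqrt2}\sum_j\lambda_j(N_j^2-1),
$$
where $R_O$ has mean zero and variance $2\tau\|Ag_O\|^2$.

By Schur's orthogonality relations, the Haar average of $\langle g_O,Ag_O\rangle/\sqrt2$ is $\langle a,\delta^{(d)}\rangle$. That of $\|Ag_O\|^2$ is $\sum_k\|g_k\|^2\operatorname{tr}(A^2P_k)/d_k\lesssim d^{-1/2}$. Choose $O$ such that $\langle g_O,Ag_O\rangle/\sqrt2+d^{1/4}\|Ag_O\|^2$ is at most its average. Then $R_O\to0$ in probability, and the shift is at most $\tau\langle a,\delta\rangle+o(1)$.

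The operators $P_k/\sqrt{d_k}$ are orthonormal in the Hilbert–Schmidt sense, so $\|a\|\le1$. Along a subsequence, $a\to v\in\mathcal C$ coordinatewise and $\lambda_j\to\lambda_j^*$ for each $j$. Put $\theta^2=1-\sum_j\lambda_j^{*2}$. Splitting off a slowly growing number of terms and applying Lindeberg's theorem to the rest, we get
$$
Q\xrightarrow{\ \mathcal D\ }\theta N+\frac1{\sqrt2}\sum_j\lambda_j^*(N_j^2-1).
$$
The summands are independent, and the limit law is continuous.

The first $J$ eigenvalues contribute at most $J/\sqrt d$ to each $a_k$. Bessel's inequality, applied to the rest of $A$, gives $\|v\|^2\le1-\sum_{j\le J}\lambda_j^{*2}$ for each $J$. Hence $\|v\|\le\theta$, and the shift is at most $\tau\theta\Lambda(\delta)+o(1)$. If $\theta=0$, the power tends to $\alpha$. Otherwise the Neyman–Pearson lemma gives the upper bound, as in Theorem 2.2.

For the normal mixtures in the proof of Theorem 3.1(b), $A$ commutes with rotations and $\lambda_1\le d^{-1/2}$. Thus $\theta=1$, and the shift tends to $\tau\langle v,\delta\rangle$ whatever $O$ is. This gives the lower bound. ∎

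## 6. Examples

### 6.1. Alternatives of a single degree

**Theorem 6.1.** *If $\delta_j=0$ for all $j\ne k$, then $\Lambda(\delta)=e_k\delta_k$, where*
$$
e_k^2=\sup_{s>0}\frac{s^k}{k!\,(e^s-1)}.
$$
*For $k\ge2$, the supremum is attained at the positive root $s_k$ of $s=k(1-e^{-s})$. For each fixed $\xi\in(0,2]$, the CF test with*
$$
\mathrm C(x)=\exp(-\gamma\|x\|^\xi),\qquad\gamma=2^{1-\xi/2}\xi^{-1}\sqrt{s_kd},
$$
*then has limiting power $\Psi(\tau e_k\delta_k)$.*

**Proof.** For $k=1$, we have $e_1=1$ and $(1,0,0,\dots)\in\mathcal C$. Let $k\ge2$ and $v\in\mathcal C$ with $v_k>0$. Let $S>0$ have a law proportional to $a^{k-1}\pi(\mathrm da)$, and put $\sqrt s=\mathbb ES$. Every integer power is convex on $(0,\infty)$, so
$$
\sqrt{j!}\,v_j\ge\sqrt{k!}\,v_k\,\mathbb ES^{j-k}\ge\sqrt{k!}\,v_k\,s^{(j-k)/2},\quad j\ge1.
$$
Summing squares gives $\|v\|^2\ge v_k^2\,k!\,(e^s-1)/s^k$, with equality for $v=\mathbf e(\sqrt s)$. Differentiation yields $s_k$.

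For the stable weight,
$$
\frac{K_\mu(z)}{K_\mu(0)}=\exp\Big\{\frac{2\sqrt{s_kd}}\xi\Big(1-\big(1-z/\sqrt d\big)^{\xi/2}\Big)\Big\}\to e^{\sqrt{s_k}\,z}
$$
locally uniformly, and the ratio is at most $\exp(2\sqrt{s_k}|z|/\xi)$. All its moments therefore converge, and Theorem 2.1 applies. ∎

| $k$ | 2 | 3 | 4 |
|---|---|---|---|
| $s_k$ | 1.594 | 2.821 | 3.921 |
| $e_k$ | 0.569 | 0.487 | 0.446 |

Since $\delta^{(n)}$ is proportional to $n$, the number $\tau e_k$ is a Pitman efficiency relative to the best Sobolev test.

### 6.2. Antipodal mixtures of von Mises–Fisher distributions

Let $f(x)$ be proportional to $\cosh(\kappa\,x_0^\top x)$, where $x_0\in\mathcal S^{d-1}$. This is the mixture mentioned in the Introduction. Suppose that $n\gtrsim d$ and $n\kappa^4/(2d^3)\to\delta_2$.

Here $g_k=0$ for odd $k$. For even $k$, we have $\|g_k\|^2=d_kR_k^2$, where
$$
R_k=\frac{I_{D-1+k}(\kappa)}{I_{D-1}(\kappa)}\le\frac{(\kappa/2)^k}{(D)_k},
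$$
and $R_2\sim\kappa^2/d^2$ because $\kappa=o(d)$. Using $d_k\le(d)_k/k!$, we get $\delta_k^{(n)}\le n(\kappa^2/d^{3/2})^k$. Since $\kappa^2/d^{3/2}=O(n^{-1/2})$, it follows that $\delta^{(n)}\to(0,\delta_2,0,\dots)$.

To meet the condition on $B$, condition $f$ on $\{\sqrt d\,|x_0^\top x|\le3\sqrt{\log n}\}$. As $\int f^4\,\mathrm d\sigma$ is bounded, this changes $f$ by $O(n^{-9/8})$ in $L^2(\sigma)$. It therefore leaves $\delta$ unchanged and alters the law of the sample by $o(1)$ in total variation. The new density satisfies $\log B\lesssim1+(d/n)^{1/4}\sqrt{\log n}\lesssim\sqrt{\log d}$. Hence (2) applies to the mixture.

Bingham's statistic is an increasing affine function of $U(h_2)$ with $m=\infty$, so its limiting power is $\Psi(\delta_2)$. The best stable or energy test has limiting power $\Psi(\tau e_2\delta_2)$ and thus needs about $1.76/\tau$ times as many observations. For $\xi=2$, the optimal tuning is $\gamma\approx0.631\sqrt d$. If $\log n=o(d)$, the weights of Corollary 4.2 reduce the factor to $1/\tau$.

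## 7. Discussion

In high dimensions, the loss of power of CF tests on the sphere has two separate sources. The artificial sample contributes the factor $\tau$, which more simulation removes. The positivity of the weight contributes the factor $\Lambda(\delta)/\|\delta\|$, which no stable weight removes, although suitable weights beyond the frequency $d/\sqrt8$ do so for subexponential samples. These weights have exponentially large mass, so in practice one would compute the corresponding Sobolev statistic directly.

The results are asymptotic in $d$ and give no bound for $d=3$. They refer to critical values from the null distribution, as in the uniformity simulations of [10], and not to bootstrap critical values. Formula (2) leaves open the case $c=1/\sqrt8$ for samples that are not superexponential, and the case $c>1/\sqrt8$ with $\log n\asymp d$. We also have not determined the envelope for weights without spherical symmetry when $n$ and $d$ grow together.
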